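# Distributed transient frequency control under overloads and actuator limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based transient frequency controllers keep selected bus frequencies in safe intervals. The convergence theorem of Zhang and Cortés for such controllers needs unlimited actuators and an open-loop steady frequency lying between the activation thresholds. We remove both hypotheses. We consider swing networks with strictly passive governors, eventually constant injections, and safe intervals with a common interior point. For linearized power flows, we prove that clipping each controlled acceleration between two nonincreasing functions of the local frequency makes every trajectory synchronize, for any power imbalance and any actuator capacities. The limit frequency minimizes an explicit convex function. Bounds on the frequency and on its rate of change are enforced while the actuator is unsaturated. For threshold controllers with unlimited actuators, the monotonicity condition is also necessary. For sinusoidal power flows with an equilibrium whose line angles are below $\pi/2$, and under bus-by-bus gain conditions, we give a region of attraction and a capacity that guarantees safety in it, and we show that all trajectories with bounded line angles synchronize.

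## I. Introduction

Transient frequency control matters most after a large contingency. The imbalance may then exceed what primary control can absorb within the safe frequency range, actuators may saturate, and relays may respond to the rate of change of frequency (RoCoF). In these situations a safety controller can add energy to the network, so the usual energy argument for stability fails. This paper shows that convergence can nevertheless be guaranteed.

*Literature review.* Zhang and Cortés [1, Theorem V.3] use barrier functions [8] to build a distributed controller for the linearized swing equations. It keeps the controlled frequencies safe, preserves global convergence, and switches off in finite time. The journal version [2, Theorem 5.3] treats sinusoidal flows on a sublevel set of the energy. Both results assume unlimited inputs, no governor dynamics, and an open-loop steady frequency $\omega_\infty$ strictly between the activation thresholds. Both rest on the sign condition $(\omega_i-\omega_\infty)u_i\le0$. Actuator constraints and generator mechanical dynamics are listed as future work in [1].

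Later designs add a predictive layer [3] or relax the sign condition by sharing a dissipation budget among buses [4]. Mo and Liu [5] combine safety, capacity limits and frequency restoration in a linear model where every area is actuated and covers its own load at steady state. The works [6], [7] develop local dynamic approximations of safety filters and bound their distance from the ideal filter, with [7] also treating power limits. For general systems, safety filters can create spurious equilibria and limit cycles [9]. Global stability criteria are available through common quadratic Lyapunov functions [10] and, in the plane, through an energy function [11].

Our analysis borrows three ideas. Lyapunov functions containing the integral of a saturation belong to the Lur'e–Popov tradition and are used for saturated double integrators in [12], [13]. Passivity between the time derivatives of the port variables appears as $\delta$-passivity [14] and Krasovskii passivity [15]. The description of a steady frequency by a convex program follows [16].

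*Statement of contributions.* We replace the sign condition by a monotonicity condition that does not involve the equilibrium. Under Assumption III.1 (eventually constant injections, strictly passive governors, overlapping safe intervals), we prove three results.

1. For linearized flows, every trajectory synchronizes to an explicit frequency, for any imbalance, any set of controlled buses and any actuator capacities (Theorem V.1). The controllers may be heterogeneous and nonlinear, and may limit the RoCoF. The safety bounds are enforced while the actuator is unsaturated. This contains [1, Theorem V.3].
2. For threshold controllers with unlimited actuators, monotonicity is necessary for such a result (Theorem V.3).
3. For sinusoidal flows with an equilibrium whose line angles are below $\pi/2$, convergence under overload and saturation holds on an explicit region, subject to a bus-by-bus gain condition. An explicit capacity guarantees safety there. For large enough gains, all trajectories with bounded line angles synchronize (Theorem V.4).

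The main tool is a storage function for a saturated bus that remains valid after its frequency leaves the safe interval. Its dissipation dominates the energy that the controller injects.

## II. Preliminaries

This section collects notation and standard facts.

*1) Notation.* Let $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. For extended reals $a\le b$, let $[s]_a^b=\min\{b,\max\{a,s\}\}$. The truncation $[\,\cdot\,]_{-N}^N$ commutes with $\min$ and $\max$. We call $h:\mathbb R\to[-\infty,\infty]$ Lipschitz if $[h]_{-N}^N$ is locally Lipschitz for every $N>0$. We use the convention $\infty\cdot0=0$. The $i$th row of a matrix $A$ is $[A]_i$, and $\mathbf 1$ is the vector of ones. Differential relations are understood for almost every time.

*2) Barbalat's lemma.* If a function on $[0,\infty)$ is uniformly continuous and its improper integral converges, then the function tends to zero [17, Lemma 8.2].

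*3) Graph theory.* We consider a connected undirected graph with vertices $\mathcal I=\{1,\dots,n\}$, $n\ge2$, neighbor sets $\mathcal N(i)$, and incidence matrix $D\in\mathbb R^{m\times n}$. Edge $k=\{i,j\}$ has weight $b_k=b_{ij}>0$. Put $Y_b=\operatorname{diag}(b_k)$ and $L=D^TY_bD$. The map $D^TY_b$ is a bijection from $\operatorname{range}(D)$ onto $\mathbf 1^\perp$.

## III. Problem statement

We describe the network and then the behavior required of the controller.

### A. Power network model

Let $\theta$ be the bus angles, $\lambda=D\theta$ the line angles, and $\omega=\dot\theta$ the frequency deviations. Let $\xi_i$ be the turbine-governor state of bus $i$, possibly of dimension zero. The state $x=(\lambda,\omega,\xi)$, with $\lambda\in\operatorname{range}(D)$ throughout, obeys
$$
\begin{aligned}
\dot\lambda&=D\omega,\qquad M_i\dot\omega_i=f_i+u_i,\qquad \dot\xi_i=A_i\xi_i+B_i\omega_i,\\
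f_i&\triangleq p_i(t)-E_i\omega_i-C_i\xi_i-[D^TY_b]_i\,\varphi(\lambda).
\end{aligned}\tag{1}
$$
Here $M_i,E_i>0$. The map $\varphi$ acts componentwise and is either the identity (linearized flows) or the sine.

Each bus in a nonempty set $\mathfrak C\subseteq\mathcal I$ has a safe interval $S_i=[\underline\omega_i,\bar\omega_i]$ and a capacity $c_i\in(0,\infty]$. Its input must satisfy $|u_i|\le c_i$. At all other buses $u_i=0$. The following assumption is in force throughout.

**Assumption III.1** *(Injections, governors and safe intervals).*

(i) $p$ is piecewise continuous and equals a constant $p^*$ for $t\ge\bar t$.

(ii) There are $P_i\succ0$, $e_i>0$ and $\epsilon>0$ such that, for all $i,z,w$,
$$
z^TP_i(A_iz+B_iw)-w(E_iw+C_iz)\le-e_iw^2-\epsilon\|z\|^2. \tag{2}
$$

(iii) $S\triangleq\bigcap_{i\in\mathfrak C}S_i$ has nonempty interior.

Condition (2) is strict passivity of the damping and the governor together. It holds with $e_i=E_i$ for a bus without a governor, as in [1], [2]. It also holds for any first-order governor $T_i\dot\xi_i=-\xi_i+K_i\omega_i$ with $T_i,K_i>0$ and $C_i=1$, by taking $P_i=T_i/K_i$.

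Setting $w=0$ in (2) shows that $A_i$ is Hurwitz. Setting $z=-A_i^{-1}B_iw$ gives $\beta_i\triangleq E_i-C_iA_i^{-1}B_i>0$. With $\beta=\sum_i\beta_i$, the open-loop steady frequency is $\omega_\infty=\sum_ip_i^*/\beta$. We make no assumption on its location.

### B. Control goal

*1) Stability and convergence requirement.* Since $\omega_\infty$ may be unsafe, we ask the network to synchronize at
$$
\omega^*\triangleq\arg\min_{w\in\mathbb R}\ \frac\beta2(w-\omega_\infty)^2+\sum_{i\in\mathfrak C}g_i(w),\qquad g_i(w)\triangleq c_i\operatorname{dist}(w,S_i). \tag{3}
$$
Let $U_i(w)=-\partial g_i(w)$, where $\partial$ is the convex subdifferential. Explicitly, $U_i(w)$ is the set of real $v$ with $|v|\le c_i$ such that
$$
\begin{aligned}
&v\ge0\ \text{ if }w<\bar\omega_i, &\qquad& v=-c_i\ \text{ if }w>\bar\omega_i,\\
&v\le0\ \text{ if }w>\underline\omega_i, && v=c_i\ \text{ if }w<\underline\omega_i .
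\end{aligned}\tag{4}
$$
Put $U_i(w)=\{0\}$ for $i\notin\mathfrak C$. By Assumption III.1(iii) the subdifferential sum rule applies. Hence the system
$$
v_i\in U_i(w)\quad(i\in\mathcal I),\qquad \sum_iv_i=\beta(w-\omega_\infty) \tag{5}
$$
has a solution $v$ if and only if $w=\omega^*$. We denote its solution set by $\mathcal U^*$.

If $\omega_\infty\in S$, then $\omega^*=\omega_\infty$ and $\mathcal U^*=\{0\}$. If $\omega_\infty\notin S$, we speak of an *overload*. In that case $\omega^*$ is the endpoint of $S$ nearest to $\omega_\infty$ exactly when the buses having that endpoint have total capacity at least $\beta\operatorname{dist}(\omega_\infty,S)$. Every $v\in\mathcal U^*$ then satisfies
$$
\|v\|_1=\beta\operatorname{dist}(\omega_\infty,S).
$$
By power balance, this is the least effort of any safe synchronous steady state. If the $S_i$ coincide and the capacity is insufficient, $\omega^*$ is the frequency closest to $S$ that admissible inputs can balance.

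*2) Invariance requirement.* While the actuator at bus $i$ is unsaturated, $\operatorname{dist}(\omega_i,S_i)$ must not increase, and any prescribed bound $|\dot\omega_i|\le r_i$ must hold. Some restriction of this kind is unavoidable: if $\omega_i=\bar\omega_i$ and $f_i>c_i$, every admissible input lets $\omega_i$ leave $S_i$.

*3) Attractivity requirement.* If $\omega^*\in\operatorname{int}S_i$, then $\omega_i\in S_i$ and $u_i=0$ must hold after a finite time.

The sign condition of [1], [2] cannot meet these requirements. In an overload, a safe steady state has $(\omega_i-\omega_\infty)u_i>0$ at some bus. A RoCoF bound forces $u_i<0$ whenever $f_i>M_ir_i$, even if $\omega_i<\omega_\infty$.

## IV. Constraints on controller design

We impose one constraint for safety and one for convergence.

### A. Constraint ensuring frequency invariance

The *envelopes* of a bus $i\in\mathfrak C$ are Lipschitz functions $\bar h_i:\mathbb R\to(-\infty,\infty]$ and $\underline h_i:\mathbb R\to[-\infty,\infty)$ such that $\underline h_i\le\bar h_i$ and
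$$
\operatorname{sign}\bar h_i(w)=\operatorname{sign}(\bar\omega_i-w),\qquad \operatorname{sign}\underline h_i(w)=\operatorname{sign}(\underline\omega_i-w). \tag{6}
$$
Write $a_i\triangleq f_i+u_i=M_i\dot\omega_i$. The barrier constraint is $\underline h_i(\omega_i)\le a_i\le\bar h_i(\omega_i)$. We take the smallest input that meets it and then saturate:
$$
u_i=\Big[\,[f_i]_{\underline h_i(\omega_i)}^{\bar h_i(\omega_i)}-f_i\Big]_{-c_i}^{c_i}. \tag{7}
$$
It follows directly that, with the envelopes evaluated at $\omega_i$,
$$
\begin{aligned}
u_i<0&\Rightarrow a_i\ge\bar h_i, &\qquad u_i>-c_i&\Rightarrow a_i\le\bar h_i,\\
u_i>0&\Rightarrow a_i\le\underline h_i, & u_i<c_i&\Rightarrow a_i\ge\underline h_i .
\end{aligned}\tag{8}
$$

**Lemma IV.1** *(Invariance and well-posedness).* Consider (1) with (7), and let $i\in\mathfrak C$.

(i) On any time interval where $\min\{|u_i|,|f_i|\}<c_i$, the distance $\operatorname{dist}(\omega_i,S_i)$ is nonincreasing. If both envelopes take values in $[-M_ir_i,M_ir_i]$, then also $|\dot\omega_i|\le r_i$ there.

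(ii) $u_i$ is locally Lipschitz in $(\omega_i,f_i)$. Solutions are unique and exist for all $t\ge0$.

(iii) For each $w$ there is $\delta>0$ such that $|\omega_i-w|<\delta$ and $|a_i|<\delta$ imply $u_i\in U_i(w)$. Conversely, $-f_i\in U_i(\omega_i)$ implies $a_i=0$.

*Proof.* (i) If $u_i>-c_i$, then $a_i\le\bar h_i$. If $u_i=-c_i$, then $|f_i|<c_i$ and $a_i<0$. With the symmetric argument we get $\min\{\underline h_i,0\}\le a_i\le\max\{\bar h_i,0\}$. Both claims follow, using (6).

(ii) Locally, $\bar h_i$ is bounded below and $\underline h_i$ is bounded above. Hence (7) is locally unchanged when the envelopes are truncated at a high level, which gives the Lipschitz property. On the maximal interval of existence, $\omega_i$ is bounded by (i) whenever $c_i=\infty$, and the inputs at all other buses are bounded. The remaining variables satisfy an equation of linear growth driven by these bounded signals, so there is no finite escape time.

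(iii) If $w<\bar\omega_i$ and $\delta$ is small, then $a_i<\bar h_i(\omega_i)$, so $u_i\ge0$ by (8). If $w>\bar\omega_i$, then $a_i>\bar h_i(\omega_i)$, so $u_i=-c_i$. The other two conditions in (4) are symmetric. The converse follows by substituting each case of (4) into (7). ∎

By (iii) and (5), the closed-loop equilibria for $p=p^*$ are exactly the points $(\lambda^*,\omega^*\mathbf 1,\xi^*)$ with $\xi_i^*=-A_i^{-1}B_i\omega^*$ and
$$
[D^TY_b]_i\,\varphi(\lambda^*)=p_i^*-\beta_i\omega^*+u_i^*\quad(i\in\mathcal I)\qquad\text{for some }u^*\in\mathcal U^*. \tag{9}
$$
For linearized flows, each $u^*\in\mathcal U^*$ gives exactly one equilibrium.

Let $X_i=S_i$ if $c_i=\infty$, and $X_i=\mathbb R$ otherwise. The set $X=\{x:\omega_i\in X_i\ \text{for all }i\in\mathfrak C\}$ is forward invariant.

### B. Constraint ensuring stability and convergence

The envelopes are *monotone* if $\bar h_i$ and $\underline h_i$ are nonincreasing on $X_i$ for each $i\in\mathfrak C$. This is our convergence constraint.

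Some statements use a quantitative version. Let $h$ be an envelope of bus $i$, with zero $w_h$, and let $\tau>0$. We call $h$ *$\tau$-steep on* a set $T$ if
$$
|h(w)-h(w')|\ge\frac{M_i}{\tau}|w-w'|
$$
for all $w,w'\in T\cup\{w_h\}$ at which $h$ is finite. The envelopes are *nondegenerate* if each one that vanishes at $\omega^*$ is $\tau$-steep on a neighborhood of $\omega^*$ for some $\tau$. Enlarging $\tau$ preserves steepness, so a common $\tau$ can be used.

For $i\in\mathfrak C$, let $H_i(s)=\int_0^{s^+}\min\{\sigma,c_i\}\,d\sigma$, and define on $X_i\times\mathbb R$ the continuous function
$$
\Psi_i(w,f)=\tfrac12f^2-H_i\big(f-\bar h_i(w)\big)-H_i\big(\underline h_i(w)-f\big)+c_i\bar h_i(w)^-+c_i\underline h_i(w)^+. \tag{10}
$$
The *multipliers* of the upper and lower envelopes are
$$
\bar\kappa_i=u_i^--c_i1_{\{\omega_i>\bar\omega_i\}},\qquad \underline\kappa_i=c_i1_{\{\omega_i<\underline\omega_i\}}-u_i^+ .
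$$

**Lemma IV.2** *(Storage function of a controlled bus).* Let the envelopes be monotone. Consider a solution on a time interval in $[\bar t,\infty)$ on which $\omega_i\in X_i$.

(i) $\Psi_i(\omega_i,f_i)\ge0$, with equality if $a_i=0$. If $\omega_i\in S_i$, then $\Psi_i\le f_i^2/2$.

(ii) There is a function $R_i(t)\ge0$ such that
$$
\dot\Psi_i/M_i=\dot\omega_i\dot f_i-R_i. \tag{11}
$$

(iii) Suppose that, on this interval, each of the two envelopes either is $\tau$-steep on the range of $\omega_i$ or has identically zero multiplier. Then, for every $v\in U_i(\omega^*)$,
$$
(\omega_i-\omega^*)(u_i-v)\le\tau^2R_i-\delta|\omega_i-\omega^*|, \tag{12}
$$
where $\delta\ge0$ is any number with $v\pm\delta\in U_i(\omega^*)$.

*Proof.* We drop the index $i$.

(i) We have $H'(f-\bar h)=u^-$ and $H'(\underline h-f)=u^+$, so $\partial_f\Psi=f+u=a$. As a function of $f$, $a$ is continuous and piecewise affine with slopes $0$ and $1$. Thus $\Psi$ is convex in $f$ and is minimal wherever $a=0$. Both $a$ and $\Psi$ vanish at $f=0$ if $\omega\in[\underline\omega,\bar\omega]$, at $f=c$ if $\omega>\bar\omega$, and at $f=-c$ if $\omega<\underline\omega$. So the minimum is zero. The upper bound holds because the last two terms of (10) vanish on the safe interval.

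(ii) On a compact time interval we may truncate the envelopes at a high level without changing $\Psi$ or $u$. Then $\bar h(\omega(t))$ and $\underline h(\omega(t))$ are Lipschitz in $t$, and differentiating (10) gives
$$
\dot\Psi=a\dot f+\bar\kappa\,\tfrac{d}{dt}\bar h(\omega)+\underline\kappa\,\tfrac d{dt}\underline h(\omega).
$$
This is (11) with $R=\bar R+\underline R$, where $\bar R=-M^{-1}\bar\kappa\frac d{dt}\bar h(\omega)$ and $\underline R$ is defined likewise.

If $\bar\kappa>0$, then $u<0$ and $\omega\le\bar\omega$, so $a\ge\bar h\ge0$ by (8). If $\bar\kappa<0$, then $\omega>\bar\omega$ and $u>-c$, so $a\le\bar h<0$. In both cases $\bar h$ is finite and
$$
\bar\kappa a\ge|\bar\kappa|\,|\bar h|.
$$
Since $\bar h$ is Lipschitz and nonincreasing, $\frac d{dt}\bar h(\omega)=-\sigma\dot\omega$ for some $\sigma(t)\ge0$. Hence $\bar R=\sigma\bar\kappa a/M^2\ge0$. Symmetrically, $\underline R\ge0$.

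(iii) If $\bar h$ is $\tau$-steep, we can take $\sigma\ge M/\tau$, and we have $|\bar h|\ge(M/\tau)|\omega-\bar\omega|$. Therefore $\tau^2\bar R\ge\bar\kappa(\bar\omega-\omega)$. This also holds trivially if $\bar\kappa=0$. Adding the analogous bound for $\underline R$ gives
$$
\tau^2R\ge\bar\kappa(\bar\omega-\omega)+\underline\kappa(\underline\omega-\omega)=g(\omega)+u^-(\bar\omega-\omega)+u^+(\omega-\underline\omega).
$$
Since $0\le u^\pm\le c$, it follows that
$$
\tau^2R-(\omega-\omega^*)u\ \ge\ g(\omega)+u^-(\bar\omega-\omega^*)+u^+(\omega^*-\underline\omega)\ \ge\ g(\omega)-g(\omega^*).
$$
Finally, $-v\pm\delta\in\partial g(\omega^*)$ gives $g(\omega)-g(\omega^*)\ge-v(\omega-\omega^*)+\delta|\omega-\omega^*|$. ∎

For $i\notin\mathfrak C$ we put $\Psi_i=f_i^2/2$ and $R_i=0$, so that (11) still holds.

Given a solution, let $\mathcal O$ be the set of buses with $c_i=\infty$ whose frequency never enters $S_i$. For such a bus, (6) and (8) show that $\omega_i$ converges monotonically to the nearer endpoint of $S_i$. In particular $\dot\omega_i\in L^1$. Choose $t_1\ge\bar t$ after which $\omega_i\in X_i$ for all $i\in\mathfrak C\setminus\mathcal O$. For constant $p$ and $x(0)\in X$, we have $\mathcal O=\emptyset$ and take $t_1=0$.

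Fix an equilibrium (9). Put $y=\omega-\omega^*\mathbf 1$, $\tilde\xi=\xi-\xi^*$ and $L(\lambda)=D^TY_b\operatorname{diag}(\varphi'(\lambda))D$, and define
$$
V=\frac12\sum_i\big(M_iy_i^2+\tilde\xi_i^TP_i\tilde\xi_i\big)+\sum_kb_k\int_{\lambda_k^*}^{\lambda_k}\big(\varphi(s)-\varphi(\lambda_k^*)\big)ds, \tag{13}
$$
$$
W=\frac12\omega^TL(\lambda)\omega+\sum_{i\notin\mathcal O}\Big(\frac{\Psi_i}{M_i}+\frac12\dot\xi_i^TP_i\dot\xi_i\Big). \tag{14}
$$
The function $V$ is the usual energy. The function $W$ does not involve the equilibrium. On $X$ we regard it as a function of the state, with $\mathcal O=\emptyset$ and $p=p^*$.

**Lemma IV.3** *(Dissipation inequalities).* For monotone envelopes and $t\ge t_1$,
$$
\dot V\le-\sum_i\big(e_iy_i^2+\epsilon\|\tilde\xi_i\|^2\big)+\sum_iy_i(u_i-u_i^*), \tag{15}
$$
$$
\dot W\le-\sum_{i\notin\mathcal O}\big(e_i\dot\omega_i^2+R_i\big)+\sum_{i\in\mathcal O}\dot\omega_i[L(\lambda)]_i\omega+\frac12\sum_kb_k\varphi''(\lambda_k)\dot\lambda_k^3. \tag{16}
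$$
Inequality (15) also holds for arbitrary inputs in place of (7).

*Proof.* By (9),
$$
M_i\dot y_i=-E_iy_i-C_i\tilde\xi_i-[D^TY_b]_i\big(\varphi(\lambda)-\varphi(\lambda^*)\big)+u_i-u_i^*.
$$
In $\dot V$ the line terms cancel because $\dot\lambda=Dy$. Then (2) with $(z,w)=(\tilde\xi_i,y_i)$ gives (15).

The first term of $W$ has derivative $\dot\omega^TL(\lambda)\omega+\frac12\sum_kb_k\varphi''(\lambda_k)\dot\lambda_k^3$. Also,
$$
\dot f_i=-E_i\dot\omega_i-C_i\dot\xi_i-[L(\lambda)]_i\omega,\qquad\ddot\xi_i=A_i\dot\xi_i+B_i\dot\omega_i.
$$
Now (11) and (2) with $(z,w)=(\dot\xi_i,\dot\omega_i)$ give (16). ∎

In an overload there may be a continuum of equilibria. The next result gives convergence to one of them. Let $\mathcal B$ be the set of $i\in\mathfrak C$ for which $\omega^*$ is an endpoint of $S_i$. For $i\notin\mathcal B$, the set $U_i(\omega^*)$ is a singleton.

**Lemma IV.4** *(Identification of the limit).* Let the envelopes be monotone, and consider a bounded solution with $\dot\omega\to0$ and $D\omega\to0$.

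(i) The solution approaches the set of equilibria, $\omega\to\omega^*\mathbf 1$, and $u_i(t)\in U_i(\omega^*)$ for all $i$ and all large $t$.

(ii) Suppose that $R_i\in L^1$ for $i\notin\mathcal O$, and that $\mathcal U^*$ is a singleton or the envelopes are nondegenerate. If $\varphi=\sin$, suppose also that $\|\lambda(t)\|_\infty\le\pi/2$ for all $t$. Then the solution converges to an equilibrium.

*Proof.* (i) Since $A_i$ is Hurwitz and $\dot\omega_i\to0$, we have $\dot\xi_i\to0$. So $\dot x\to0$ and every limit point is an equilibrium. The rest follows from the description (9) of the equilibria and Lemma IV.1(iii).

(ii) Let $\vartheta(t)=\theta(t)-\omega^*t\mathbf 1$. We first show that, for each $i$, either $u_i$ or $\vartheta_i$ converges. If $\mathcal U^*$ is a singleton, every $u_i$ converges by (i).

Suppose it is not a singleton. For $i\notin\mathcal B$, $u_i$ is eventually constant by (i). In the coordinates indexed by $\mathcal B$, the set $\mathcal U^*$ is the intersection of a box with a hyperplane of constant coordinate sum. If this hyperplane missed the interior of the box, it would meet the box only in a vertex. So there are $v\in\mathcal U^*$ and $\delta>0$ with $v_i\pm\delta\in U_i(\omega^*)$ for all $i\in\mathcal B$.

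Put $\hat V=V-(v-u^*)^T\theta$. Since $\mathbf 1^T(v-u^*)=0$, the function $\hat V$ is bounded along the solution. By (15), for large $t$,
$$
\tfrac d{dt}\hat V\le\sum_{i\in\mathcal B}y_i(u_i-v_i).
$$
Let $i\in\mathcal B$, say with $\omega^*=\bar\omega_i$; the other case is symmetric.

- If $i\notin\mathcal O$, then eventually $u_i\le0$ and $\omega_i>\underline\omega_i$, so $\underline\kappa_i=0$. Nondegeneracy and (12) give $y_i(u_i-v_i)\le\tau^2R_i-\delta|y_i|$.
- If $i\in\mathcal O$, then $y_i>0$ and eventually $\dot y_i\le\bar h_i(\omega_i)/M_i\le-y_i/\tau$. So $y_i$ and $y_i(u_i-v_i)$ are integrable.

Integrating the bound on $\frac d{dt}\hat V$ shows that $\dot\vartheta_i=y_i\in L^1$ for every $i\in\mathcal B$. This proves the claim. Since $\mathcal B\ne\emptyset$ and $\lambda$ is bounded, $\vartheta$ is bounded in this case.

Now let $\lambda'=D\theta'$ and $\lambda''=D\theta''$ be two limit points of $\lambda$, with equilibrium inputs $u',u''$. If $\mathcal U^*$ is not a singleton, take $\theta',\theta''$ to be corresponding limit points of $\vartheta$. By (9) and the claim,
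$$
(\lambda'-\lambda'')^TY_b\big(\varphi(\lambda')-\varphi(\lambda'')\big)=\sum_i(\theta_i'-\theta_i'')(u_i'-u_i'')=0.
$$
Since $\varphi$ is strictly increasing on the relevant range, $\lambda'=\lambda''$. ∎

## V. Distributed controller design and analysis

We give examples of monotone envelopes, prove the main result and its converse, and then treat sinusoidal flows.

### A. Controller synthesis for transient frequency control

The controller (7) uses only the frequency, injection and governor power of its own bus, and the flows on adjacent lines. The controller of [1] is the case $c_i=\infty$ with
$$
\bar h_i(w)=\begin{cases}\dfrac{-\bar\alpha_i(w-\bar\omega_i)}{w-\bar\omega_i^{\rm thr}},&w>\bar\omega_i^{\rm thr},\\[2mm]+\infty,&\text{otherwise,}\end{cases}\qquad
\underline h_i(w)=\begin{cases}\dfrac{\underline\alpha_i(\underline\omega_i-w)}{\underline\omega_i^{\rm thr}-w},&w<\underline\omega_i^{\rm thr},\\[2mm]-\infty,&\text{otherwise.}\end{cases} \tag{17}
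$$
Here $\underline\omega_i<\underline\omega_i^{\rm thr}<\bar\omega_i^{\rm thr}<\bar\omega_i$, and $\bar\alpha_i,\underline\alpha_i$ are locally Lipschitz, strictly increasing and zero at zero.

These envelopes are always nonincreasing on $S_i$, so they are monotone when $c_i=\infty$. For $\bar\alpha_i(s)=\underline\alpha_i(s)=\gamma_is$ they are nonincreasing on $\mathbb R$, so they are monotone for every capacity. To impose a RoCoF bound $r_i>0$, truncate any monotone envelopes to $[-M_ir_i,M_ir_i]$. This preserves monotonicity.

**Theorem V.1** *(Transient frequency control for arbitrary imbalance and capacity).* Under Assumption III.1, consider (1) with linearized flows and the controller (7) with monotone envelopes. For all $p^*\in\mathbb R^n$, all capacities $c_i\in(0,\infty]$ and all initial conditions, the following hold.

(i) The solution exists for all $t\ge0$, is unique, and is bounded.

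(ii) $\omega(t)\to\omega^*\mathbf 1$, and the state approaches the set of equilibria. It converges to one equilibrium if $\mathcal U^*$ is a singleton or the envelopes are nondegenerate. In particular, it converges to the open-loop equilibrium if $\omega_\infty\in S$.

(iii) Let $p$ be constant. If $\omega^*$ is not an endpoint of any $S_i$, the equilibrium is unique and globally asymptotically stable. If the envelopes are nondegenerate, every equilibrium is stable relative to $X$.

(iv) If $\omega^*\in\operatorname{int}S_i$, then $u_i(t)=0$ and $\omega_i(t)\in S_i$ after a finite time. This holds for all $i\in\mathfrak C$ if $\omega_\infty\in\operatorname{int}S$.

(v) While $|u_i|<c_i$, and hence always if $c_i=\infty$, the distance $\operatorname{dist}(\omega_i,S_i)$ is nonincreasing. At such times $|\dot\omega_i|\le r_i$ if the envelopes are truncated as above.

*Proof.* Existence, uniqueness and (v) follow from Lemma IV.1. For the constant input $u\equiv u^*$, (15) and the LaSalle Invariance Principle show that the linear system (1) is asymptotically stable, hence exponentially stable. Below, $t\ge t_1$, and $K$ denotes constants that may depend on the solution.

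*Step 1: the frequencies are bounded.* Here $L(\lambda)=L$, $\varphi''=0$, $W\ge0$ and $\|L\omega\|\le K(1+W)$. By (16),
$$
\dot W\le-\sum_{i\notin\mathcal O}(e_i\dot\omega_i^2+R_i)+K(1+W)\sum_{i\in\mathcal O}|\dot\omega_i|.
$$
The last sum is integrable, so $W$ is bounded by Gronwall's inequality. Integrating then gives $\dot\omega_i\in L^2$ and $R_i\in L^1$ for $i\notin\mathcal O$. Boundedness of $W$ also makes $D\omega$ bounded.

If some $c_i=\infty$, then $\omega_i$ is bounded by (v), and so is $\omega$ by connectedness. Otherwise $u$ is bounded, and $\omega$ is bounded by exponential stability of the open loop. In both cases $\xi$ and $\dot\xi$ are bounded, since the $A_i$ are Hurwitz.

*Step 2: $\dot\omega\to0$.* Each $\dot\omega_i$ lies in $L^1$ or $L^2$, so $\omega$ is uniformly continuous. Since $\dot\lambda$ and $\dot\xi$ are bounded, $f$ is uniformly continuous. For $i\in\mathfrak C$,
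$$
a_i=\Big[[f_i]_{\underline h_i(\omega_i)}^{\bar h_i(\omega_i)}\Big]_{f_i-c_i}^{f_i+c_i}.
$$
So $[a_i]_{-1}^1$ is obtained by minima and maxima from the truncations of $f_i$, $f_i\pm c_i$, $\bar h_i(\omega_i)$ and $\underline h_i(\omega_i)$. All of these are uniformly continuous, and therefore so is $[a_i]_{-1}^1$. The same holds for $i\notin\mathfrak C$, where $a_i=f_i$. The square of $[a_i]_{-1}^1$ is at most $\min\{|a_i|,a_i^2\}$ and hence is integrable. Barbalat's lemma gives $a_i\to0$.

*Step 3: the line angles are bounded.* Choose $w^\circ$ and $\delta>0$ with $[w^\circ-2\delta,w^\circ+2\delta]\subseteq S$. By (6), $\bar h_i$ has a positive lower bound on every bounded subset of $(-\infty,w^\circ+\delta]$. By (8) and Step 2, for large $t$, $u_i<0$ implies $\omega_i\ge w^\circ+\delta$. Likewise, $u_i>0$ implies $\omega_i\le w^\circ-\delta$. Hence
$$
(\omega-w^\circ\mathbf 1)^Tu\le-\delta\|u\|_1 .
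$$
By (1) and Steps 1–2, $D^TY_b\lambda-u$ is bounded. Therefore, for large $t$,
$$
\frac d{dt}\,\frac12\lambda^TY_b\lambda=(\omega-w^\circ\mathbf 1)^TD^TY_b\lambda\le K-\delta\|D^TY_b\lambda\|_1 .
$$
As $D^TY_b$ is injective on $\operatorname{range}(D)$, the right side is negative for large $\|\lambda\|$. So $\lambda$ is bounded, which completes (i).

*Step 4: convergence.* For fixed $T>0$, Step 2 gives
$$
D^TY_b\big(\lambda(t+T)-\lambda(t)\big)=TL\omega(t)+o(1)\qquad(t\to\infty).
$$
The left side is bounded independently of $T$. Hence $\limsup_{t\to\infty}\|L\omega(t)\|\le K/T$ for every $T$, and so $D\omega\to0$. Lemma IV.4 now gives (ii) and (iv).

*Step 5: stability.* Near an equilibrium, $u_i\in U_i(\omega^*)$ by Lemma IV.1(iii). Thus $u_i=u_i^*$ there for $i\notin\mathcal B$. If $\mathcal B=\emptyset$, the equilibrium is unique, and near it the closed loop is the exponentially stable system with input $u^*$. With (ii), this gives global asymptotic stability.

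Now let the envelopes be nondegenerate. For $i\in\mathcal B$, the envelope that does not vanish at $\omega^*$ has zero multiplier near the equilibrium. So (12) gives $y_i(u_i-u_i^*)\le\tau^2R_i$ along nearby solutions in $X$. By (15) and (16), $V+\tau^2W$ is nonincreasing along them. This function is continuous on $X$, vanishes at the equilibrium, and dominates the positive definite function $V$. Stability relative to $X$ follows. ∎

**Remark V.2** *(Comparison with the threshold condition).* Taking no governors, $c_i=\infty$, the envelopes (17) and $\omega_\infty\in(\underline\omega_i^{\rm thr},\bar\omega_i^{\rm thr})$ recovers [1, Theorem V.3]. Theorem V.1 shows that all conclusions of that theorem hold whenever $\omega_\infty\in\operatorname{int}S$. Apart from the two endpoints of $S$, this range cannot be enlarged: if $\omega_\infty\notin S$, any controller that switches off lets the network converge to an unsafe frequency.

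As an example, take the linearized model with the parameters of [1]: 39 buses with $E_i=1$, four controlled buses, bounds $\pm0.2$, thresholds $\pm0.1$, and linear $\bar\alpha_i,\underline\alpha_i$. The result of [1] covers imbalances $|\sum_ip_i^*|<3.9$ with unlimited actuators. Theorem V.1 covers every imbalance and every common capacity $c$. The controllers switch off for imbalances below $7.8$. The frequency converges to the safe bound for imbalances between $7.8$ and $7.8+4c$. Beyond that, it converges to the best value that the actuators can sustain. •

### B. Necessity of monotonicity

Lemma IV.1 gives safety for any envelopes, monotone or not. We now show that convergence needs monotonicity. Call a pair of envelopes *thresholded* if, for some $w^{\rm thr}$, we have $\bar h=+\infty$ on $(-\infty,w^{\rm thr}]$ and $\underline h=-\infty$ on $[w^{\rm thr},\infty)$. The envelopes (17) are thresholded.

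**Theorem V.3** *(Monotonicity is necessary).* Let bus 1 have arbitrary $M_1,E_1>0$, no governor, $c_1=\infty$, and thresholded envelopes that are not monotone. Then one can join it to a single uncontrolled bus by a linearized line, and choose constant injections with $\omega_\infty\in\operatorname{int}S_1$, so that some solution with $\omega_1(0)\in S_1$ does not converge. Along this solution, $u_1$ does not vanish in finite time.

*Proof.* Write $M=M_1$ and $E=E_1$. By symmetry, suppose that $\bar h_1$ fails to be nonincreasing on $S_1$. So does one of its truncations, which is Lipschitz on $S_1$. Hence there is $w_0\in\operatorname{int}S_1$ with $h_0\triangleq\bar h_1(w_0)\in(0,\infty)$ and $\bar h_1'(w_0)>0$.

Put $h(y)=\bar h_1(w_0+y)$. Choose $d>0$ such that, for $0<|y|\le d$,
$$
w_0+y\in S_1,\qquad w_0+y>w^{\rm thr},\qquad h_0/2\le h(y)\le2h_0,\qquad y\,(h(y)-h_0)>0.
$$
Let the line have susceptance $b$, and take $M_2=1$ and $p_i=E_iw_0$. Then $\omega_\infty=w_0$. We will choose $b$ large and then $E_2$ large. With $y=\omega_1-w_0$, $z=\omega_2-w_0$ and $\lambda=\theta_1-\theta_2$,
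$$
f\triangleq f_1=-Ey-b\lambda,\qquad\dot\lambda=y-z,\qquad\dot z=-E_2z+b\lambda .
$$
Start from $y=d$ and $\lambda=z=0$. Define
$$
Q=\tfrac12bMy^2+\int_0^f\min\{s,h_0\}\,ds,\qquad\ell=\tfrac14bMd^2 .
$$
Then $Q(0)\ge2\ell$, while $Q=0$ at the unique equilibrium. We show that $Q>\ell$ for all time. The set $\mathcal A=\{(y,f):\ell\le Q\le2\ell\}$ is compact and independent of $E_2$, and $|y|\le d$ on it.

*Choice of $E_2$.* Let $\Lambda$ be the length of $S_1$. By Lemma IV.1, $|y|\le\Lambda$ for all time. We have $\ddot z+E_2\dot z+bz=by$ with zero initial data. For $E_2^2>4b$, the impulse response from $y$ to $z$ is nonnegative with integral one. Hence $|z|\le\Lambda$, and then $|\dot z|\le2b\Lambda/E_2$. Since $E_2z=-f-Ey-\dot z$, for each $b$ we can choose $E_2$ so that $|z|\le b^{-1/2}$ whenever $(y,f)\in\mathcal A$.

*Evolution of $Q$.* On $\mathcal A$ we have $M\dot y=a\triangleq\min\{f,h(y)\}$. Put $a_0=\min\{f,h_0\}$. Then $|a_0|\le2|a|$, and $a_0^2/2\le Q$ gives $|a_0|\le d\sqrt{bM}$. Therefore
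$$
\dot Q=by(a-a_0)-Ea_0\dot y+bza_0\ \ge\ by(a-a_0)-K\sqrt b\,|\dot y|, \tag{18}
$$
where $K=Ed\sqrt M+2M$. The term $by(a-a_0)$ is nonnegative.

Suppose that $Q$ reaches $\ell$. Then there is a compact time interval on which $(y,f)\in\mathcal A$ and $Q$ goes from $2\ell$ to $\ell$. At a zero of $f$ in this interval, $|y|\ge d/\sqrt2$ and $\dot f=-b(y-z)$. For large $b$, this derivative is nonzero and has the sign of $-y$. The zeros of $f$ thus cut the interval into finitely many phases on which $f$ has alternating signs. On each phase, $y$ is monotone and varies by at most $2d$.

Let $k$ be the number of phases with $f>0$ that begin and end at zeros of $f$. There are at most $2k+3$ phases in total. In each of these $k$ phases, $y$ increases across $[-d/2,d/2]$. During the crossing, $h_0f\ge\ell-bMd^2/8=bMd^2/8$, so $f\ge2h_0$ for large $b$. Then $a=h(y)$ and $a_0=h_0$. The first term on the right of (18) therefore contributes at least $b\Gamma$ in each such phase, where
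$$
\Gamma=M\int_{-d/2}^{d/2}\frac{y\,(h(y)-h_0)}{h(y)}\,dy>0 .
$$
Integrating (18) gives
$$
-\tfrac14bMd^2\ \ge\ k\big(b\Gamma-4dK\sqrt b\big)-6dK\sqrt b .
$$
Since $d,K,\Gamma$ do not depend on $b$, this fails for all $k\ge0$ once $b$ is large. So $Q>\ell$ for all time, and the solution does not converge. If $u_1$ vanished after a finite time, open-loop stability would force convergence. ∎

Thus, for thresholded envelopes and unlimited actuators, monotonicity on the safe interval is necessary and sufficient for convergence to be guaranteed over all linearized networks and injections.

### C. Nonlinear power flows

Let $\varphi=\sin$ and let $p$ be constant. Fix an equilibrium (9) with $\|\lambda^*\|_\infty<\pi/2$, and put
$$
\rho^*=\min\{V(x):\|\lambda\|_\infty=\pi/2\}>0 .
$$
Neither $V$ nor $W$ need decrease, but the dissipation of each can absorb the indefinite term of the other. Given $\Delta\in(0,\infty)^n$ and $\tau>0$, we say that the *gain condition* holds for $(\Delta,\tau)$ if both envelopes of each $i\in\mathfrak C$ are $\tau$-steep on $[\omega^*-\Delta_i,\omega^*+\Delta_i]$ and
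$$
\tau^2\sum_{j\in\mathcal N(i)}b_{ij}(\Delta_i+\Delta_j)<e_i\qquad\text{for all }i\in\mathcal I. \tag{19}
$$

**Theorem V.4** *(Transient frequency control with sinusoidal flows).* In this setting, let Assumption III.1 hold, let the envelopes be monotone, and let the capacities be arbitrary.

(i) Let $0<\rho<\rho^*$ and $\Delta_i=\sqrt{2\rho/M_i}$, and let the gain condition hold for $(\Delta,\tau)$. Then
$$
\Omega=\{x\in X:\ \|\lambda\|_\infty<\pi/2,\ V+\tau^2W<\rho\}
$$
is forward invariant. Every solution starting in $\Omega$ converges to an equilibrium, with $\omega\to\omega^*\mathbf 1$.

(ii) Suppose in addition that, for some $i\in\mathfrak C$,
$$
c_i\ge|u_i^*|+\Big[2\rho\Big(\frac{E_i^2}{M_i}+C_iP_i^{-1}C_i^T+\sum_{j\in\mathcal N(i)}b_{ij}\Big)\Big]^{1/2}. \tag{20}
$$
Then $\operatorname{dist}(\omega_i,S_i)$ is nonincreasing for all time along every solution in $\Omega$.

(iii) There is a vector $\Delta$, independent of the envelopes and of the initial condition, with the following property. If the gain condition holds for $(\Delta,\tau)$ with some $\tau$, then every solution with bounded $\lambda$ approaches the set of equilibria, and $\omega\to\omega^*\mathbf 1$.

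For the solutions in (i) and (iii), $\omega^*\in\operatorname{int}S_i$ implies that $u_i=0$ and $\omega_i\in S_i$ after a finite time.

*Proof.* Let the gain condition hold, and consider a time interval after $t_1$ on which $|y_i|\le\Delta_i$ for all $i$. For an edge $k=\{i,j\}$ we have $|\dot\lambda_k|^3\le2(\Delta_i+\Delta_j)(y_i^2+y_j^2)$. Hence
$$
\frac12\sum_kb_k|\varphi''(\lambda_k)|\,|\dot\lambda_k|^3\le\sum_iy_i^2\sum_{j\in\mathcal N(i)}b_{ij}(\Delta_i+\Delta_j). \tag{21}
$$
By (12), $y_i(u_i-u_i^*)\le\tau^2R_i$ for $i\notin\mathcal O$. Combining this with (15), (16), (19) and (21) gives $\mu>0$ such that
$$
\frac d{dt}(V+\tau^2W)\le-\mu\|y\|^2+\sum_{i\in\mathcal O}\Big(y_i(u_i-u_i^*)+\tau^2\dot\omega_i[L(\lambda)]_i\omega\Big). \tag{22}
$$

(i) Here $\mathcal O=\emptyset$ and $t_1=0$. For $\|\lambda\|_\infty\le\pi/2$, all terms of $V$ and $W$ are nonnegative. So $|y_i|<\Delta_i$ on $\Omega$, and $V+\tau^2W$ is nonincreasing while the solution stays in $\Omega$. At a first exit time we would still have $V\le V+\tau^2W<\rho<\rho^*$, and thus $\|\lambda\|_\infty<\pi/2$. This is impossible, because $\Omega$ is relatively open in the invariant set $X$.

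The solution is therefore bounded, and $y\in L^2$ by (22). Along a bounded solution $\dot x$ is uniformly continuous, since the vector field is locally Lipschitz. Barbalat's lemma gives $y\to0$ and then $\dot\omega\to0$. By (16) and (21), $R_i\in L^1$. The gain condition implies nondegeneracy, so Lemma IV.4 gives convergence.

(ii) For $\lambda_k\in[-\pi/2,\pi/2]$,
$$
\int_{\lambda_k^*}^{\lambda_k}(\sin s-\sin\lambda_k^*)\,ds\ge\int_{\lambda_k^*}^{\lambda_k}(\sin s-\sin\lambda_k^*)\cos s\,ds=\tfrac12(\sin\lambda_k-\sin\lambda_k^*)^2 .
$$
Also, $f_i+u_i^*=-E_iy_i-C_i\tilde\xi_i-[D^TY_b]_i(\sin\lambda-\sin\lambda^*)$. The Cauchy–Schwarz inequality gives
$$
|f_i+u_i^*|^2\le2V\Big(\frac{E_i^2}{M_i}+C_iP_i^{-1}C_i^T+\sum_{j\in\mathcal N(i)}b_{ij}\Big).
$$
Since $V<\rho$, (20) yields $|f_i|<c_i$ for all time, and Lemma IV.1(i) applies.

(iii) If $c_i=\infty$, then $\operatorname{dist}(\omega_i,S_i)\to0$. At any other bus, $(\omega_i,\xi_i)$ obeys a linear system that is exponentially stable by (2). Its input $p_i^*+u_i-[D^TY_b]_i\sin\lambda$ has a bound independent of the envelopes and of the solution. So we can choose $\Delta$, independent of both, such that $\limsup_{t\to\infty}|y_i(t)|<\Delta_i$ for all $i$. Then (22) holds for large $t$.

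Let $\lambda$ be bounded. Then $x$, $u$, $V$ and $W$ are bounded. We claim that the sum in (22) is eventually bounded above by an integrable function. Let $i\in\mathcal O$, say with $\omega_i>\bar\omega_i$. The term containing $\dot\omega_i$ is integrable. For the other term, write
$$
y_i(u_i-u_i^*)=(\omega_i-\bar\omega_i)(u_i-u_i^*)+(\bar\omega_i-\omega^*)(u_i-u_i^*).
$$
By steepness, $\omega_i-\bar\omega_i$ decays exponentially, so the first product is integrable. The second vanishes if $\omega^*=\bar\omega_i$. Otherwise $\omega^*<\bar\omega_i$, because $c_i=\infty$ forces $\omega^*\in S_i$, and then $u_i^*\ge0$ by (4). Barbalat's lemma gives $a_i\to0$, so Lemma IV.1(iii) with $w=\bar\omega_i$ gives $u_i\le0$ for large $t$. The second product is then nonpositive, which proves the claim.

It follows from (22) that $y\in L^2$. As in (i), $y\to0$ and $\dot\omega\to0$. Lemma IV.4(i) gives (iii), and also the final assertion of the theorem. ∎

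**Remark V.5** *(Trade-off between gain and region of attraction).* Consider (17) with $\bar\alpha_i(s)=\underline\alpha_i(s)=\gamma_is$. On any bounded set these envelopes are $\tau$-steep, with $\tau\to0$ as $\min_i\gamma_i\to\infty$. For any positive gains, (19) holds for small $\rho$, so $\Omega$ is a neighborhood of the equilibrium in $X$.

For large gains, $\Omega$ contains any prescribed compact subset of
$$
\{x:\ \|\lambda\|_\infty<\pi/2,\ V<\rho^*,\ \omega_i\in S_i\text{ for all }i\in\mathfrak C\}.
$$
Indeed, by Lemma IV.2(i), $W$ is bounded on such a subset independently of the envelopes. It suffices to take $\rho$ close to $\rho^*$ and then $\tau$ small. For safe initial frequencies, this extends the energy region of [2] to overloads, governors and saturated actuators.

Theorem V.4 does not contain [2, Theorem 5.3], which needs no gain condition within its range of injections. It also does not in general cover RoCoF-truncated envelopes, since their flat parts are not steep. •

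## VI. Conclusions

For linearized swing networks satisfying Assumption III.1, monotone envelopes give global synchronization for every imbalance and every actuator capacity. Frequency and RoCoF bounds are enforced while the actuators are unsaturated. For threshold controllers with unlimited actuators, monotonicity is also necessary. With sinusoidal flows, an equilibrium with line angles below $\pi/2$, and a bus-by-bus gain condition, convergence holds on an explicit region, in which an explicit capacity guarantees safety. Open problems include convergence under RoCoF limits with sinusoidal flows, lossy lines, and actuator dynamics.
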